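# An area law for single-copy classical shadows: the limits of interpolating between local and global measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Shallow shadows use one set of randomized measurements to estimate fidelities on a whole qubit chain and on each of its intervals. We study how far this can be extended. Given a family of subsystems, the task is to measure first and then estimate the fidelity of any one marginal with any pure state. Each subsystem alone needs only a constant number of copies. We prove that nonadaptive single-copy protocols need a number of copies exponential in the Littlestone dimension of the family. Adaptive single-copy protocols need a number exponential in its VC dimension. Both bounds allow arbitrary circuit depth and arbitrary post-processing.

For unions of $m\le n/2$ intervals of an $n$-qubit chain, the nonadaptive single-copy cost is $(n/m)^{\Theta(m)}$. Logarithmic-depth shadows attain this, up to the constant in the exponent, for $m\le n^{0.99}$. In two or more dimensions, regions with boundary size $b$ cost $2^{\Theta(b)}$ single-copy measurements up to a factor $n$, for $b$ up to the cross-section of the lattice. Even the $n$ prefixes of a chain need $\Omega(n/\log n)$ adaptive single-copy measurements, nearly as many as measuring each separately. The VC bound also holds for nonadaptive measurements on any fixed number of copies at a time.

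## I. Introduction

Classical shadows allow an experimenter to collect data before deciding which properties of a state to study. The two protocols of Huang, Kueng and Preskill (HKP) [1] serve different purposes. Random Pauli measurements predict observables on few qubits, wherever those qubits lie. Random Clifford measurements predict the fidelity of a register with any pure state, however large the register is. That register must be chosen in advance, because scrambling it with other qubits makes its fidelities expensive to recover.

Shallow shadows, introduced by Bertoni et al. [2] and by Akhtar, Hu and You [3], aim to combine these strengths. Ref. [2] conjectured that logarithmic depth is the best compromise, making the widest class of observables accessible with polynomially many copies. The guarantees at this depth are now well understood [4–6]. In particular, Cho, Oh and Kim [6] proved that a two-layer circuit of logarithmic depth matches the worst-case variance of global Clifford measurements. Together with a light-cone argument, this gives fidelity estimates on every interval of a chain at polynomial cost.

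These results leave open whether a different measurement could do much more. Two questions stand out:

1. Can the polynomial cost of not knowing the interval be removed?
2. Can one measurement serve much richer families, such as unions of many intervals or general regions of a two-dimensional lattice?

We answer both negatively for protocols that measure one copy at a time. The answers follow from general lower bounds in terms of two parameters from learning theory, the Littlestone and VC dimensions of the family $\mathcal F$ of subsystems. The main consequences are as follows.

| Family of subsystems | Lower bound | Upper bound | Single-copy protocols covered by the lower bound |
|---|---|---|---|
| Prefixes of a chain | $\Omega(n/\log n)$ | $O(n)$ | adaptive |
| Unions of $m\le n/2$ intervals | $(n/m)^{\Omega(m)}$ | $(n/m)^{O(m)}$ | nonadaptive; adaptive if $m\le n^{1/3}$ |
| Lattice regions with boundary at most $b$, in dimension $\ge2$ (Corollary 11) | $2^{\Omega(b)}$ | $n\,2^{O(b)}$ | adaptive |
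| Arbitrary $\mathcal F$ | $\Omega(\lvert\mathcal F\rvert^{c/\log n})$ | $O(\lvert\mathcal F\rvert)$ | adaptive |

Every upper bound in the table comes from running a separate Clifford experiment for each subsystem. For the geometric families, sharing data between subsystems therefore saves at most a polynomial amount.

Earlier lower bounds have other sources. The bounds of HKP [1] and of Chen, Cotler, Huang and Li [7] for general single-copy measurements involve many observables or observables of large Frobenius norm. Here only one observable is queried, and it has rank one on its support.

The closest arguments are those of Gupta, He and O'Donnell [8] and of Du et al. [9]. They hide a relative phase in a superposition of random product states, and show that product or low-depth measurements lose a constant fraction of the coherence at each of many locations. We use the same kind of states. Their target is known and their measurement is restricted, whereas our measurement is arbitrary and the subsystem is unknown. The new ingredient is a one-qubit inequality for arbitrary complex matrices, which can be iterated even when the measurement is highly entangled.

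## II. Notation and overview

We write $[n]=\{1,\dots,n\}$ for the qubits, $\rho_A$ for the marginal of $\rho$ on $A\subseteq[n]$, and $\|\cdot\|_F$ for the Frobenius norm. Total variation distance and relative entropy are denoted by TV and KL. Logarithms are natural unless a base is given. We write measurements as finite POVMs $\{M_z\}$; continuous outcomes only replace sums by integrals.

Throughout, $\mathcal F$ is a family of at least two subsets of $[n]$. A set $B$ is *shattered* if every subset of $B$ equals $A\cap B$ for some $A\in\mathcal F$. The largest size of a shattered set is $\mathrm{VC}(\mathcal F)$.

Next consider a complete binary tree whose internal nodes are labelled by qubits, with the two edges below each node marked "in" and "out". The tree is *shattered* if, for every root-to-leaf path, some $A\in\mathcal F$ contains all the qubits marked "in" and none of those marked "out". The labels along a path are then necessarily distinct. The largest depth of a shattered tree is the Littlestone dimension $\mathrm{Ldim}(\mathcal F)$ [10]. One always has $\mathrm{VC}\le\mathrm{Ldim}\le\log_2|\mathcal F|$. For example, prefixes have VC dimension one, while binary search gives them Littlestone dimension $\lfloor\log_2n\rfloor$.

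Section III defines the task, and Section IV outlines the method. Section V treats nonadaptive single-copy protocols, and Section VI treats stronger ones. Section VII applies the results to lattices and to shallow shadows. The longer proofs are in the appendices.

## III. Subsystem fidelity estimation

A *protocol for $\mathcal F$* measures $N$ copies of an unknown state $\rho$ and stores a classical record. It then receives a set $A\in\mathcal F$ and a classical description of a pure state $\phi$ on $A$. For every $\rho$, $A$ and $\phi$, it must estimate
$$\langle\phi|\rho_A|\phi\rangle$$
to within $1/5$ with probability at least $2/3$. Its computation is unrestricted, and its estimator may be biased or nonlinear.

We consider three models:

- $N_{\rm na}(\mathcal F)$ is the least $N$ for *nonadaptive* single-copy protocols. The $N$ POVMs are drawn in advance from any joint distribution.
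- $N_{\rm ad}(\mathcal F)$ is the least $N$ for *adaptive* single-copy protocols. Each POVM may depend on all earlier outcomes.
- $N^{(k)}_{\rm na}(\mathcal F)$ is the least $N$ for nonadaptive protocols that measure $k$ copies at a time.

A random Clifford measurement on a fixed $A$ gives an unbiased fidelity estimator with variance at most $3$ [1]. By Chebyshev's inequality, $225$ copies suffice for that subsystem. Hence
$$N_{\rm ad}(\mathcal F)\le N_{\rm na}(\mathcal F)\le225\,|\mathcal F|.\tag{1}$$

Chebyshev's inequality also turns lower bounds on $N_{\rm na}$ into lower bounds on shadow norms. For any unitary ensemble, some observable $|\phi\rangle\langle\phi|_A\otimes\mathbb I$ with $A\in\mathcal F$ has squared shadow norm at least $(N_{\rm na}(\mathcal F)-1)/75$.

## IV. Overview of the method

Suppose $A$ contains a superposition of two product states. Measuring its qubits separately reveals the branch and destroys the relative phase. Entangling them during the measurement can prevent this. But if the measurement also involves maximally mixed qubits outside $A$, the branch leaks to their purification. A measurement that does not know $A$ cannot avoid both losses.

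> **Constructing a hard instance**
>
> 1. Follow a random path down a shattered tree, and choose $A\in\mathcal F$ consistent with it.
> 2. Put the "in" qubits in a GHZ state, with random local bases and an unknown sign.
> 3. Make the "out" qubits maximally mixed.
> 4. Put every qubit off the path in an independent random pure state.
> 5. Show that each level of the tree reduces the visibility of the sign by a constant factor.

Step 4 treats the qubits off the path identically, whether or not they belong to $A$. This is what permits an induction over an arbitrary tree.

A *cat ensemble* for $\mathcal F$ is a random tuple $\omega=(A,\phi,\rho_+,\rho_-)$, with $A\in\mathcal F$, such that the marginals of $\rho_+$ and $\rho_-$ on $A$ have fidelities $1$ and $0$ with $\phi$. For a POVM $M$, let $p_\pm(z)=\operatorname{tr}(M_z\rho_\pm)$ and
$$\Delta_M(\rho_+,\rho_-)=\sum_z\frac{(p_+(z)-p_-(z))^2}{2(p_+(z)+p_-(z))}\le\mathrm{TV}(p_+,p_-).\tag{2}$$
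Here and below, $0/0=0$. The ensemble has *visibility at most $\gamma$* if $\mathbb E_\omega\Delta_M\le\gamma$ for every single-copy POVM $M$.

**Lemma 1.**

(a) *Suppose the marginals of two states on some $A\in\mathcal F$ have fidelities with $\phi$ that differ by more than $2/5$. Then the two distributions of the record of any protocol for $\mathcal F$ have total variation distance at least $1/3$.*

(b) *If $\mathcal F$ has a cat ensemble of visibility at most $\gamma$, then $N_{\rm na}(\mathcal F)\ge2/(9\gamma)$.*

*Proof.* For (a), the two intervals of acceptable estimates are disjoint. Each is hit with probability at least $2/3$ under its own state.

For (b), compare $\rho_+$ with $(\rho_++\rho_-)/2$. By (a) and Pinsker's inequality, their records have relative entropy at least $2/9$ for every $\omega$. A single measurement contributes at most the corresponding $\chi^2$ divergence, which equals $\Delta_M$. Summing over the measurements and averaging over $\omega$ gives $N\gamma\ge2/9$. ∎

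## V. Nonadaptive measurements

Let $u,v$ be independent Haar-random qubit states, and let $u^\perp$ be a unit vector orthogonal to $u$. For a complex $2\times2$ matrix $X$, define
$$\Gamma(X)=2\,\mathbb E\,|\langle u|X|u\rangle|.$$

**Lemma 2.** *Every complex $2\times2$ matrix $X$ satisfies*
$$\tfrac15\cdot2\,\mathbb E|\langle u^\perp|X|u\rangle|+\tfrac45|\operatorname{tr}X|\le\sqrt{24/25}\;\Gamma(X),\tag{3}$$
$$\tfrac15\cdot2\,\mathbb E|\langle v|X|u\rangle|+\tfrac45|\operatorname{tr}X|\le0.995\,\Gamma(X).\tag{4}$$

The proof is in Appendix A. The three terms in each inequality describe a qubit that is in the superposition, maximally mixed, or off the path. If $|\operatorname{tr}X|$ is close to $\Gamma(X)$, then $X$ is nearly positive up to a phase, and positivity limits its off-diagonal elements. It is essential that the lemma does not assume $X\ge0$, since contracting a POVM element with coherences on other qubits destroys positivity.

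Iterating Eq. (3) along a shattered tree gives our first main result.

**Theorem 3.** *For every family $\mathcal F$,*
$$N_{\rm na}(\mathcal F)\ge\frac2{45}\left(\frac{25}{24}\right)^{\mathrm{Ldim}(\mathcal F)/2}.$$
*More precisely, every shattered tree of depth $L\ge1$ gives a cat ensemble of visibility at most $5(24/25)^{L/2}$. Its targets are matrix product states of bond dimension at most two.*

The proof is in Appendix B. The hard observables are thus among the simplest of the matrix product observables studied in Ref. [2].

## VI. Adaptive and few-copy measurements

An adaptive protocol could learn which qubits are pure and so recover the path. We give two ways of preventing this. The first uses a shattered set and a superposition of so many branches that successive copies look maximally mixed.

**Theorem 4.** *For every family $\mathcal F$,*
$$N_{\rm ad}(\mathcal F)\ge\tfrac18\,(1.001)^{\mathrm{VC}(\mathcal F)}.$$

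The proof is in Appendix C. The Sauer–Shelah lemma [11] gives $|\mathcal F|\le(n+1)^{\mathrm{VC}(\mathcal F)}$. Together with Eq. (1), this determines the logarithm of the cost of every family to within a factor $O(\log n)$.

**Corollary 5.** *There is a constant $c>0$ such that every $\mathcal F$ satisfies*
$$\tfrac18|\mathcal F|^{c/\log(n+1)}\le N_{\rm ad}(\mathcal F)\le225|\mathcal F|.$$
*In particular, an adaptive single-copy protocol with polynomially many copies serves at most $n^{O(\log n)}$ subsystems.*

This count is attained: random Pauli measurements serve all $n^{\Theta(\log n)}$ sets of at most $\log_2n$ qubits at polynomial cost [1].

The second way is to hide each site in a random subspace of a larger register.

**Lemma 6.** *Consider a cat ensemble of visibility at most $\gamma$ on $\ell$ registers, each of dimension at most $D$, whose subsystems are unions of registers. There is a universal constant $C_1$ with the following property. If*
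$$D/\log D\ge C_1\ell^2\gamma^{-5},$$
*then the same family on $\ell$ registers of dimension $D$ has $N_{\rm ad}\ge1/(9\gamma)$.*

The proof is in Appendix D.

Fixed joint measurements on a few copies, such as Bell sampling, do not remove the obstruction either.

**Theorem 7.** *For every fixed $k$ there is $c_k>0$ such that, for every family $\mathcal F$,*
$$N_{\rm na}^{(k)}(\mathcal F)=\Omega_k\big(2^{c_k\mathrm{VC}(\mathcal F)}\big).$$

The proof is in Appendix E.

## VII. Consequences for shallow shadows

The exponents above are small. For a nested family, a direct argument gives the sharp exponent.

**Theorem 8.** *For the family $\mathcal P=\{[1],[2],\dots,[n]\}$ of prefixes,*
$$\Omega(n/\log n)\le N_{\rm ad}(\mathcal P)\le N_{\rm na}(\mathcal P)\le225n.$$

Appendix F proves this through a sum rule: for any measurement, the visibilities of suitable cat states on nested prefixes add up to at most a constant. Every single-copy scheme serving all intervals therefore pays a nearly linear overhead.

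Now let $\mathcal I_m$ be the family of unions of at most $m$ intervals of $[n]$.

**Corollary 9.** *As $n\to\infty$, we have $N_{\rm na}(\mathcal I_m)=(n/m)^{\Theta(m)}$ for $1\le m\le n/2$. We also have $N_{\rm ad}(\mathcal I_m)=n^{\Theta(m)}$ for $1\le m\le n^{1/3}$.*

*Proof.* The upper bounds follow from Eq. (1) and
$$|\mathcal I_m|=\sum_{j\le m}\binom{n+1}{2j}\le\left(\frac{e(n+1)}{2m}\right)^{2m}.$$

For the nonadaptive lower bound, take $m$ disjoint segments of length $2^j$, where $j=\lfloor\log_2(n/m)\rfloor$. Choose a prefix of each segment by binary search. This is a shattered tree of depth $mj$, so Theorem 3 applies.

For the adaptive bound, make the same construction on $\ell=m2^j$ qubits with $j=\lfloor\frac14\log_2n\rfloor$. Lemma 6 applies after each qubit is replaced by $O(m\log n)$ consecutive qubits. The total length is $O(m^2n^{1/4}\log n)$, which is at most $n$ for large $n$. Any unused qubits are set to $|0\rangle$. ∎

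Shallow shadows reach this scaling with a single ensemble that does not depend on $m$.

**Proposition 10.** *The two-layer Clifford ensemble of Ref. [6], of depth $O(\log n)$, gives a protocol for $\mathcal I_m$ with $n^{O(m)}$ copies.*

Appendix G derives this from the variance bound of Ref. [6]. Up to the constant in the exponent, shallow shadows are thus optimal among nonadaptive single-copy protocols for $m\le n^{0.99}$, and among adaptive ones for $m\le n^{1/3}$. In particular, they serve $\mathcal I_m$ at polynomial cost whenever any single-copy protocol does, namely for bounded $m$.

In higher dimensions the boundary of a region grows with its size. Place the qubits on $[\Lambda]^\nu\subset\mathbb Z^\nu$, with $\nu\ge2$ fixed. Let $\mathcal R_b$ consist of the connected regions that have connected complement in $\mathbb Z^\nu$ and at most $b$ boundary edges.

**Corollary 11 (area law).** *For all sufficiently large $b\le\Lambda^{\nu-1}$,*
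$$2^{\Omega(b)}\le N_{\rm ad}(\mathcal R_b)\le N_{\rm na}(\mathcal R_b)\le n\,2^{O(b)}.$$
*For every fixed $k$, also $N^{(k)}_{\rm na}(\mathcal R_b)\ge2^{\Omega(b)}$. The constants depend on $\nu$ and $k$.*

*Proof.* Take a cube of side $r=\lfloor(b/4\nu)^{1/(\nu-1)}\rfloor<\Lambda$. Add any subset of the $r^{\nu-1}$ sites adjacent to its top face. The resulting region has at most $4\nu r^{\nu-1}$ boundary edges and lies in $\mathcal R_b$. Hence $\mathrm{VC}(\mathcal R_b)=\Omega(b)$, and Theorems 4 and 7 apply.

By the Peierls contour bound [12], at most $2^{O(b)}$ members of $\mathcal R_b$ contain a given site. Eq. (1) gives the upper bound. ∎

The effect does not require roughness at the scale of single qubits. For regions assembled from cubes of side $w$, the same construction on the coarse lattice gives the lower bound $2^{\Omega(b/w^{\nu-1})}$.

## VIII. Discussion

For subsystem fidelities, these results give a precise form to the proposal that logarithmic depth is the right compromise between local and global measurements. On a chain, neither deeper circuits nor adaptivity increase the number of intervals that single-copy protocols can handle at polynomial cost. On a higher-dimensional lattice, no single-copy protocol handles general regions at polynomial cost once their boundaries are superlogarithmic.

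Several questions remain open. For arbitrary families, our upper and lower bounds can differ by a factor $\log n$ in the exponent. The Littlestone bound is proved for nonadaptive protocols, and extends to adaptive ones only after the sites are enlarged. For unions of intervals we have not determined the constant in the exponent.

Our bounds also do not cover adaptive joint measurements, or joint measurements on a growing number of copies. These can be much stronger. The targets in Theorem 3 have a constant-accuracy net of size $2^{O(n\log n)}$, so shadow tomography [13] predicts all their fidelities from polynomially many copies. We do not know whether polynomially many copies, measured jointly, suffice for all pure targets on all subsystems.

## Appendix A: Proof of Lemma 2

Write $X=\frac12(a\mathbb I+w\cdot\sigma)$, where $\sigma$ is the vector of Pauli matrices and $w\in\mathbb C^3$. Multiplying $X$ by a phase, we may take $a=\operatorname{tr}X\ge0$. Let $w=w_1+iw_2$ with real vectors of lengths $r_1$ and $r_2$. If $e$ is the Bloch vector of $u$, then
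$$\Gamma:=\Gamma(X)=\mathbb E|a+w\cdot e|\ge a.$$
We first show that
$$|w|\le\Gamma+\sqrt{\Gamma^2-a^2}.\tag{A1}$$

Set $G=\mathbb E|a+w_1\cdot e|$. Each component of $e$ is uniform on $[-1,1]$. Therefore $G=a$ if $r_1\le a$, and $G=(r_1^2+a^2)/(2r_1)$ otherwise. In both cases,
$$r_1\le G+\sqrt{G^2-a^2}.$$
Also $\mathbb E|w_2\cdot e|=r_2/2$. Convexity of the Euclidean norm gives $\Gamma^2\ge G^2+r_2^2/4$. Combining these bounds,
$$|w|^2\le4\Gamma^2-a^2-2G\big(G-\sqrt{G^2-a^2}\big).$$
The function
$$G\big(G-\sqrt{G^2-a^2}\big)=\frac{a^2}{1+\sqrt{1-a^2/G^2}}$$
is nonincreasing in $G$, and $G\le\Gamma$. We may therefore replace $G$ by $\Gamma$, which gives Eq. (A1).

If $\Gamma=0$, then $X=0$. Otherwise normalize $\Gamma=1$ and write $a=\cos\theta$ with $\theta\in[0,\pi/2]$. Then $|w|\le1+\sin\theta$.

The vector $\langle u^\perp|\sigma|u\rangle$ has squared length $2$ and a rotation-invariant covariance matrix. Thus
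$$\mathbb E|2\langle u^\perp|X|u\rangle|^2=\tfrac23|w|^2.$$
With $\beta=\sqrt{2/3}$, the left side of Eq. (3) is at most
$$\frac{\beta(1+\sin\theta)+4\cos\theta}{5}\le\frac{\beta+\sqrt{\beta^2+16}}5=\frac{6\beta}5=\sqrt{\frac{24}{25}}.$$

For Eq. (4), use $\mathbb E_v|\langle v|x\rangle|=\frac23\|x\|$ and $\mathbb E_u\|Xu\|^2=(a^2+|w|^2)/4$. They give
$$2\,\mathbb E|\langle v|X|u\rangle|\le\tfrac23\sqrt{a^2+|w|^2}\le\tfrac{2\sqrt2}3\sqrt{1+\sin\theta}\le\tfrac{2\sqrt2}3\big(1+\tfrac12\sin\theta\big).$$
The left side of Eq. (4) is therefore at most
$$\frac{2\sqrt2+\sqrt2\sin\theta+12\cos\theta}{15}\le\frac{2\sqrt2+\sqrt{146}}{15}<0.995.\qquad∎$$

## Appendix B: Proof of Theorem 3

Choose an independent Haar-random basis $(u_i,u_i^\perp)$ for each qubit. For disjoint $S,E\subseteq[n]$, let $R=[n]\setminus(S\cup E)$ and define
$$C_{S,E}=\bigotimes_{i\in S}|u_i\rangle\langle u_i^\perp|\otimes\bigotimes_{i\in E}\frac{\mathbb I}2\otimes\bigotimes_{i\in R}|u_i\rangle\langle u_i|.$$
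For an $n$-qubit operator $X$, set
$$\|X\|_{S,E}=2^n\,\mathbb E\,|\operatorname{tr}(XC_{S,E})|.$$
If $X\ge0$, then $\|X\|_{\emptyset,\emptyset}=\operatorname{tr}X$.

Fix $i\in R$ and condition on the bases of all other qubits. Contracting $X$ with their factors in $C_{S,E}$ leaves a complex $2\times2$ matrix that is independent of the basis at $i$. Apply Eq. (3) to this matrix and average. With $c=\sqrt{24/25}$, we obtain
$$\tfrac15\|X\|_{S\cup\{i\},E}+\tfrac45\|X\|_{S,E\cup\{i\}}\le c\,\|X\|_{S,E}.\tag{B1}$$

Now walk down a shattered tree of depth $L$, taking each "in" edge with probability $1/5$, independently of the bases. Let $S$ and $E$ be the qubits marked "in" and "out". The labels on a path are distinct, so Eq. (B1) applies at every node. For $X\ge0$, induction on the depth gives
$$\mathbb E_{\rm path}\|X\|_{S,E}\le c^L\operatorname{tr}X.$$
Every POVM satisfies $\sum_z\operatorname{tr}M_z=2^n$. Hence
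$$\mathbb E\sum_z|\operatorname{tr}(M_zC_{S,E})|\le c^L.\tag{B2}$$

Condition on $S\ne\emptyset$, which has probability at least $1/5$. Choose $A\in\mathcal F$ consistent with the path, so that $S\subseteq A$ and $A\setminus S\subseteq R$. Define
$$|g_\pm\rangle=\frac1{\sqrt2}\Big(\bigotimes_{i\in S}|u_i\rangle\pm\bigotimes_{i\in S}|u_i^\perp\rangle\Big),\qquad|\phi\rangle=|g_+\rangle\otimes\bigotimes_{i\in A\setminus S}|u_i\rangle,$$
$$\rho_\pm=|g_\pm\rangle\langle g_\pm|\otimes\bigotimes_{i\in E}\frac{\mathbb I}2\otimes\bigotimes_{i\in R}|u_i\rangle\langle u_i|.$$
This is a cat ensemble. The target $\phi$ is a sum of two product vectors, so it has bond dimension at most two.

Since $\rho_+-\rho_-=C_{S,E}+C_{S,E}^\dagger$, we have
$$\mathrm{TV}(p_+,p_-)\le\sum_z|\operatorname{tr}(M_zC_{S,E})|.$$
By Eqs. (2) and (B2), the visibility after conditioning is at most $5c^L$. Lemma 1(b) completes the proof. ∎

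## Appendix C: Proof of Theorem 4

Let $B$ be a shattered set of size $d=\mathrm{VC}(\mathcal F)$. Fix all other qubits in $|0\rangle$, both in the unknown state and in the target. We may then work on $B$ alone, with every subset of $B$ allowed as a subsystem. Consider a protocol using $N\ge1$ copies, and set $K=400N^3$.

**The instance.** Include each qubit of $B$ in $S$ independently with probability $1/5$. For $t\in[K]$, let
$$|u_t\rangle=e^{i\theta_t}\bigotimes_{i\in S}|u_{i,t}\rangle,$$
with independent uniform phases and independent Haar-random qubit states. Put $y=K^{-1/2}\sum_tu_t$ and $\phi=y/\|y\|$. With $\mu$ the maximally mixed state on $B\setminus S$, define
$$\rho_1=|\phi\rangle\langle\phi|\otimes\mu,\qquad\rho_0=\frac1K\sum_t|u_t\rangle\langle u_t|\otimes\mu.$$

Let $\eta=K^{-1}\sum_{s\ne t}|\langle u_s|u_t\rangle|$ and $\gamma=0.995^d$. Then
$$\mathbb E\eta\le K\big(\tfrac45+\tfrac15\cdot\tfrac23\big)^d\le K\gamma,\qquad\big|\|y\|^2-1\big|\le\eta.$$
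The Gram matrix of the $u_t$ has operator norm at most $1+K\eta$. So the marginal of $\rho_0$ has fidelity at most $1/K+\eta$ with $\phi$. Lemma 1(a) applies whenever $\eta<1/2$. By Markov's inequality, the distributions $P_1,P_0$ of the record satisfy
$$\mathbb E\,\mathrm{TV}(P_1,P_0)\ge\tfrac13(1-2K\gamma).\tag{C1}$$

**One measurement.** By the hybrid argument, $\mathrm{TV}(P_1,P_0)$ is at most a sum of $N$ terms. Each term is the expected distance between the outcome distributions of $\rho_1$ and $\rho_0$ under one POVM $M$, where $M$ is chosen after the earlier measurements have been made on $\rho_0$.

Generate each earlier copy of $\rho_0$ by drawing a uniform label $t$ and supplying $|u_t\rangle\langle u_t|\otimes\mu$. A label repeats with probability at most $N^2/(2K)$. Condition on a sequence of distinct labels, forming a set $T$. For every $S$, averaging over the states $u_t$ with $t\in T$ makes the earlier copies jointly maximally mixed. Consequently, $M$ is independent of $S$ and of the variables with labels outside $T$, taken together.

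Replacing $|\phi\rangle\langle\phi|$ by $|y\rangle\langle y|$ costs at most $\eta$ in trace norm. The remaining difference between the two states is
$$\frac1K\sum_{s\ne t}|u_s\rangle\langle u_t|\otimes\mu.$$

Write $y=y_T+y'$, where $y_T$ contains the terms with labels in $T$. The terms with $s\in T$ or $t\in T$ sum to
$$\Big(|y_T\rangle\langle y|+|y'\rangle\langle y_T|-\frac1K\sum_{t\in T}|u_t\rangle\langle u_t|\Big)\otimes\mu.$$
The random phases give $\mathbb E\|y_T\|^2\le N/K$ and $\mathbb E\|y'\|^2\le\mathbb E\|y\|^2=1$. By Cauchy–Schwarz, this operator has expected trace norm at most $3\sqrt{N/K}$.

For distinct $s,t\notin T$, repeat the derivation of Eq. (B2), using Eq. (4) and taking the qubits of $B$ in a fixed order. The independence of $M$ gives
$$\mathbb E\sum_z\big|\operatorname{tr}\big[M_z(|u_s\rangle\langle u_t|\otimes\mu)\big]\big|\le\gamma.$$

**Conclusion.** Adding these contributions, with the factor $1/2$ in the definition of TV, gives
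$$\mathbb E\,\mathrm{TV}(P_1,P_0)\le N\Big(\frac{N^2}{2K}+\frac32\sqrt{\frac NK}+K\gamma\Big)\le0.077+NK\gamma.$$
Comparison with Eq. (C1) yields $\frac14\le2NK\gamma=800N^4\gamma$. Thus
$$N\ge3200^{-1/4}\,0.995^{-d/4}\ge\tfrac18(1.001)^d.\qquad∎$$

## Appendix D: Proof of Lemma 6

Embed each register in $\mathbb C^D$ and apply independent Haar-random unitaries $W=(W_1,\dots,W_\ell)$ to the states and the target. Write $\rho_\pm^W$ for the resulting states. For every $\omega$, their averages over $W$ are maximally mixed.

Give $U(D)^\ell$ the metric $\operatorname{dist}(W,W')^2=\sum_j\|W_j-W_j'\|_F^2$. Then
$$\|\rho_\pm^W-\rho_\pm^{W'}\|_1\le2\sqrt\ell\,\operatorname{dist}(W,W').\tag{D1}$$

We use the following consequence of the logarithmic Sobolev inequality on products of unitary groups [14]. There is a universal $C_0$ such that every real $\lambda$-Lipschitz function $f$ on $U(D)^\ell$ satisfies
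$$\mathbb E\,e^{t(f-\mathbb Ef)}\le e^{C_0\lambda^2t^2/D}\quad\text{for all real }t.$$
By the variational formula for relative entropy, every distribution $\pi$ on $U(D)^\ell$ obeys
$$\mathbb E_\pi f\le\mathbb Ef+2\lambda\sqrt{C_0\,\mathrm{KL}(\pi\|\mathrm{Haar})/D}.\tag{D2}$$
We apply this to the posterior of $W$, as in the information-theoretic treatment of adaptive data analysis [15].

Run an adaptive protocol on $N$ copies of $\rho_+^W$. Let $h$ be its history before a given measurement, including its random seed. Holevo's bound gives $I(W:h\mid\omega)\le N\ell\log D$. Set
$$\delta=2\ell\sqrt{C_0N\log D/D},$$
and let $W'$ be a fresh Haar-random tuple. By Eq. (D2) and Jensen's inequality, any family of $\lambda\sqrt\ell$-Lipschitz functions $f_{\omega,h}$ satisfies
$$\mathbb Ef_{\omega,h}(W)\le\mathbb Ef_{\omega,h}(W')+\lambda\delta.\tag{D3}$$

**The history reveals little about $\omega$.** Let $Q_{\omega,h}$ project onto the positive part of
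$$\mathbb E[\rho_+^W\mid\omega,h]-\mathbb I/D^\ell.$$
Apply Eq. (D3) to $\operatorname{tr}(Q_{\omega,h}\rho_+^W)$, for which Eq. (D1) gives $\lambda=1$. It follows that the conditional state of the next copy is, on average, within trace distance $\delta$ of the maximally mixed state.

By the hybrid argument, $(\omega,h)$ is therefore within total variation distance $N\delta$ of $(\omega,h^*)$. Here $h^*$ is a history generated from maximally mixed copies, independently of $\omega$.

**Each measurement has small visibility.** Let $M(h)$ be the next POVM. The partial derivatives of $(x-y)^2/(2(x+y))$ have absolute value at most $3/2$ for $x,y\ge0$. So $\Delta_{M(h)}(\rho_+^W,\rho_-^W)$ is $6\sqrt\ell$-Lipschitz in $W$. It also lies in $[0,1]$. Thus
$$\mathbb E\,\Delta_{M(h)}(\rho_+^W,\rho_-^W)\le6\delta+N\delta+\mathbb E\,\Delta_{M(h^*)}(\rho_+^{W'},\rho_-^{W'})\le7N\delta+\gamma.$$
In the last step, fixing $h^*$ and $W'$ defines a POVM on the original registers that is independent of $\omega$.

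The chain rule for relative entropy and the argument of Lemma 1 now give
$$2/9\le N\gamma+7N^2\delta.$$
Suppose $N<1/(9\gamma)$. The first term is below $1/9$. For sufficiently large $C_1$, the assumption on $D$ puts the second below $1/9$ as well. This is a contradiction. ∎

## Appendix E: Proof of Theorem 7

**A one-site inequality.** Let $u_1,\dots,u_K$ be independent Haar-random qubit states. For $b\in[K]^k$, write $u_b=u_{b_1}\otimes\dots\otimes u_{b_k}$. Call a pair $(b,b')$ *admissible* if each tuple has distinct entries and the two are not permutations of one another.

For a $2^k\times2^k$ matrix $X$ and a Haar-random unit vector $g\in\mathbb C^{2^k}$, define
$$\Gamma_k(X)=2^k\,\mathbb E|\langle g|X|g\rangle|,\qquad D_{bb'}(X)=2^k\,\mathbb E|\langle u_{b'}|X|u_b\rangle|.$$
The function $\Gamma_k$ is a norm. It satisfies $|\operatorname{tr}X|\le\Gamma_k(X)$, with equality exactly when $X$ is a phase times a positive semidefinite matrix. The seminorm $D_{bb'}$ depends only on which entries of $b$ and $b'$ coincide. There are finitely many such patterns, independently of $K$.

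For an admissible pair, some label $t$ occurs once in $b$ and not in $b'$. Conditional on all the other states, any vector $x$ satisfies
$$\mathbb E_{u_t}|\langle x|u_b\rangle|=\tfrac{2\sqrt2}3\big(\mathbb E_{u_t}|\langle x|u_b\rangle|^2\big)^{1/2}.$$
Both $u_b$ and $u_{b'}$ are maximally mixed on average. Cauchy–Schwarz therefore gives $D_{bb'}(X)\le\frac{2\sqrt2}3\operatorname{tr}X$ for $X=|x\rangle\langle x|$. By subadditivity, this holds for all $X\ge0$.

On the compact set $\Gamma_k(X)=1$, all these seminorms are bounded by some $C$. By compactness, there is also $\delta>0$ such that they are at most $0.95$ whenever $|\operatorname{tr}X|\ge1-\delta$. Choose $p\in(0,1)$ with $pC\le\delta/2$. Then every admissible pair satisfies
$$pD_{bb'}(X)+(1-p)|\operatorname{tr}X|\le c\,\Gamma_k(X),\tag{E1}$$
where $c=\max\{1-0.05p,\,1-\delta/2\}<1$ depends only on $k$.

**The instance.** As in Appendix C, work on a shattered set $B$ of size $d$. Include each qubit in $S$ with probability $p$. Define a linear map $T$ by
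$$T|t\rangle=\bigotimes_{i\in S}|u_{i,t}\rangle,$$
with independent Haar-random qubit states. Bounding the operator norm by the sum of the absolute entries shows that $\zeta=\|T^\dagger T-\mathbb I\|$ satisfies
$$\mathbb E\zeta\le K^2(1-p/3)^d.$$

Let $e_0,e_1\in\mathbb C^K$ have entries of modulus $K^{-1/2}$ with independent uniform phases. Let $\phi_a$ be $Te_a$ normalized. Let $\rho_a$ equal $\phi_a$ on $S$ and be maximally mixed on $B\setminus S$. The target is $\phi_1$. Since $\mathbb E|\langle e_0|e_1\rangle|^2=1/K$, Lemma 1(a) applies except with probability $O(\mathbb E\zeta+1/K)$.

Let $\Pi$ project onto the tuples with distinct entries, and set $Y_a=T^{\otimes k}\Pi e_a^{\otimes k}$. The discarded tuples have total weight at most $k^2/K$. Hence, when $\zeta\le1/2$,
$$\big\||\phi_a\rangle\langle\phi_a|^{\otimes k}-|Y_a\rangle\langle Y_a|\big\|_1=O_k(\zeta+K^{-1/2}).$$

In $|Y_1\rangle\langle Y_1|-|Y_0\rangle\langle Y_0|$, the terms whose tuples are permutations of one another cancel. At most $K^{2k}$ admissible terms remain, each with coefficient of modulus at most $2K^{-k}$. Each term factorizes over the sites of $B$.

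Iterate Eq. (E1) over these sites, as in Appendix B. For any fixed $k$-copy POVM, the expected sum over outcomes of the absolute value of one such term is at most $c^d$, before its coefficient is included. So one measurement has expected total variation distance
$$O_k\big(K^2(1-p/3)^d+K^{-1/2}+K^kc^d\big).$$
Take $K=\lceil2^{\varepsilon d}\rceil$ with $\varepsilon>0$ sufficiently small in terms of $k$. This bound and the exceptional probability are then exponentially small in $d$. Summing over the nonadaptive measurements and applying Lemma 1(a) proves the theorem. ∎

## Appendix F: Proof of Theorem 8

Take a flag qubit followed by $\ell\ge2$ registers of dimension $q$, where $\ell\le q\le2\ell$. Let $u_i,v_i$ be independent Haar-random states of register $i$. For $j\in[\ell]$, let $\rho_\pm^{(j)}$ be the state
$$\frac{|0\rangle|u_1\cdots u_j\rangle\pm|1\rangle|v_1\cdots v_j\rangle}{\sqrt2}$$
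on the flag and the first $j$ registers, with the remaining registers maximally mixed. We claim that every POVM obeys the sum rule
$$\sum_{j=1}^\ell\mathbb E\,\Delta_M(\rho_+^{(j)},\rho_-^{(j)})\le700.\tag{F1}$$

Given this, choosing $j$ uniformly produces a cat ensemble of visibility at most $700/\ell$. Lemma 6 applies with $O(\log\ell)$ qubits per register. We can therefore fit $\ell=\Omega(n/\log n)$ registers into the chain, which proves the lower bound. The upper bound is Eq. (1).

**Setup.** Refining a POVM cannot decrease $\Delta_M$, so assume its elements have rank one. For an element $|\psi\rangle\langle\psi|$, define vectors on the remaining registers by
$$\alpha_0=\langle0|\psi\rangle,\quad\beta_0=\langle1|\psi\rangle,\qquad\alpha_j=\sqrt q\,\langle u_j|\alpha_{j-1}\rangle,\quad\beta_j=\sqrt q\,\langle v_j|\beta_{j-1}\rangle.$$
Its probabilities under $\rho_\pm^{(j)}$ are $\|\alpha_j\pm\beta_j\|^2/(2q^\ell)$. Its contribution to $\Delta_M$ is therefore at most $q^{-\ell}s_j$, where
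$$s_j=\frac{|\langle\alpha_j|\beta_j\rangle|^2}{w_j},\qquad w_j=\|\alpha_j\|\,\|\beta_j\|.$$

Condition on the first $j-1$ pairs of states. If $w_{j-1}=0$, all later terms vanish. Otherwise, let $\mathsf A,\mathsf B$ be the normalized vectors $\alpha_{j-1},\beta_{j-1}$, written as matrices whose rows are indexed by register $j$. Set
$$P=\max\{\operatorname{tr}[(\mathsf{AA}^\dagger)^2],\operatorname{tr}[(\mathsf{BB}^\dagger)^2]\},$$
$$x=q\langle u_j|\mathsf{AA}^\dagger|u_j\rangle,\qquad y=q\langle v_j|\mathsf{BB}^\dagger|v_j\rangle,\qquad Z=q^2|\langle v_j|\mathsf{BA}^\dagger|u_j\rangle|^2.$$
The variables $x$ and $y$ are independent with mean one. Moreover,
$$w_j=w_{j-1}\sqrt{xy},\qquad s_j=w_{j-1}Z/\sqrt{xy}.$$

**A large signal requires large purity.** For a fixed unit vector $e$, the variable $q|\langle u_j|e\rangle|^2$ has density at most one and third moment at most $6$. Its moment of order $-3/4$ is thus at most $\int_0^1t^{-3/4}dt=4$. By convexity, both moment bounds hold for $q\langle u_j|\tau|u_j\rangle$ for every state $\tau$.

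Apply the third-moment bound first to $v_j$ and then to $u_j$. This gives $\mathbb EZ^3\le36\|\mathsf{BA}^\dagger\|_F^6$. By Cauchy–Schwarz, $\|\mathsf{BA}^\dagger\|_F^2\le P$. Hölder's inequality now yields
$$\mathbb Es_j\le w_{j-1}(\mathbb EZ^3)^{1/3}\big(\mathbb Ex^{-3/4}\,\mathbb Ey^{-3/4}\big)^{2/3}\le21\,Pw_{j-1}.\tag{F2}$$

**Large purity reduces the weight.** By symmetry, suppose that $\mathsf A$ attains the maximum defining $P$. Put $H=\mathsf{AA}^\dagger-\mathbb I/q$. The Haar moment formulas give
$$V:=\mathbb E(x-1)^2=\frac q{q+1}\operatorname{tr}H^2\ge\frac{P-1/q}2,$$
$$\mathbb E(x-1)^3=\frac{2q^2\operatorname{tr}H^3}{(q+1)(q+2)}\le2V.$$
Since $(1+\sqrt x)^2\le4+2(x-1)$, Cauchy–Schwarz implies
$$V^2\le\mathbb E(\sqrt x-1)^2\cdot\mathbb E\big[(x-1)^2(1+\sqrt x)^2\big]\le(2-2\,\mathbb E\sqrt x)\cdot8V.$$
Thus $\mathbb E\sqrt x\le1-V/16$. Together with $\mathbb E\sqrt y\le1$, this gives
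$$\mathbb Ew_j\le w_{j-1}\Big(1-\frac{P-1/q}{32}\Big).\tag{F3}$$

**Summation.** Combine Eqs. (F2) and (F3), and average over the earlier states:
$$\mathbb Es_j\le21\big[32(\mathbb Ew_{j-1}-\mathbb Ew_j)+\mathbb Ew_{j-1}/q\big].$$
The sequence $\mathbb Ew_j$ is nonincreasing, and $q\ge\ell$. Hence
$$\sum_j\mathbb Es_j\le21\cdot33\,w_0\le350\|\psi\|^2.$$
Finally, $\sum_\psi\|\psi\|^2=2q^\ell$. Summing over the POVM elements proves Eq. (F1). ∎

## Appendix G: Proof of Proposition 10

The ensemble consists of two staggered layers of independent uniformly random Clifford gates on blocks of $\xi$ qubits, arranged on a ring. We add dummy qubits if $\xi$ does not divide $n$. Theorem 1 of Ref. [6] states that, when $\xi2^{\xi/2}=\Omega(n)$, the unbiased shadow estimator has variance $O(\|O\|_F^2)$ for every state and every Hermitian observable $O$. Choose an even $\xi=O(\log n)$ satisfying this condition.

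Let $O=|\phi\rangle\langle\phi|_A\otimes\mathbb I$ with nonempty $A\in\mathcal I_m$. The measurement channel is diagonal in the Pauli basis [2, 6], so applying its inverse to $O$ gives an operator still supported on $A$. The relevant eigenvalues depend only on the gates in the forward light cone of $A$.

The estimator therefore uses only gates and outcome bits within distance $2\xi$ of $A$. Its distribution is determined by the gates and the input marginal within distance $4\xi$ of $A$.

There are at most $m$ gaps between the intervals of $A$ on the ring. Shorten every gap longer than $10\xi$ by deleting a multiple of $\xi$ qubits from its middle, until its length lies between $9\xi$ and $10\xi$. Trace out the deleted qubits and use the two-layer ensemble on the shorter ring. This leaves the distribution of the estimator unchanged, and the block-size condition still holds.

On the shorter ring, $\|O\|_F^2\le2^{10\xi m}=n^{O(m)}$. The variance bound and Chebyshev's inequality complete the proof. ∎

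## References

[1] H.-Y. Huang, R. Kueng, and J. Preskill, Predicting many properties of a quantum system from very few measurements, Nat. Phys. **16**, 1050 (2020).

[2] C. Bertoni, J. Haferkamp, M. Hinsche, M. Ioannou, J. Eisert, and H. Pashayan, Shallow shadows: Expectation estimation using low-depth random Clifford circuits, arXiv:2209.12924.

[3] A. A. Akhtar, H.-Y. Hu, and Y.-Z. You, Scalable and flexible classical shadow tomography with tensor networks, arXiv:2209.02093.

[4] M. Ippoliti, Y. Li, T. Rakovszky, and V. Khemani, Operator relaxation and the optimal depth of classical shadows, Phys. Rev. Lett. **130**, 230403 (2023).

[5] T. Schuster, J. Haferkamp, and H.-Y. Huang, Random unitaries in extremely low depth, arXiv:2407.07754.

[6] G. Cho, C. Oh, and D. Kim, Quantum state learning beyond approximate unitary designs, arXiv:2609.39994.

[7] S. Chen, J. Cotler, H.-Y. Huang, and J. Li, Exponential separations between learning with and without quantum memory, Proc. FOCS 2021, p. 574.

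[8] M. Gupta, W. He, and R. O'Donnell, Few single-qubit measurements suffice to certify any quantum state, arXiv:2506.11355.

[9] Z. Du, S. Cheng, H. Ye, J. Chen, X. Yuan, and X. Ma, Complexity-driven transitions in quantum observation, arXiv:2606.09765.

[10] N. Littlestone, Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm, Mach. Learn. **2**, 285 (1988).

[11] N. Sauer, On the density of families of sets, J. Combin. Theory Ser. A **13**, 145 (1972).

[12] J. L. Lebowitz and A. E. Mazel, Improved Peierls argument for high-dimensional Ising models, J. Stat. Phys. **90**, 1051 (1998).

[13] S. Aaronson, Shadow tomography of quantum states, Proc. STOC 2018, p. 325.

[14] E. S. Meckes and M. W. Meckes, Spectral measures of powers of random matrices, Electron. Commun. Probab. **18**, no. 78 (2013).

[15] D. Russo and J. Zou, Controlling bias in adaptive data analysis using information theory, Proc. AISTATS 2016.
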